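# Feedback Optimization with Neglected Coupling: Exact Stability Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback optimization controllers often use an approximate sensitivity matrix, and decentralized ones keep only its diagonal. We determine exactly how much model error such a controller tolerates. The objective is the sum of a smooth strongly convex input cost and a smooth convex output cost. We prove that the stability margin in the spectral norm, taken uniformly over constant disturbances and linear input prices, is $1/\chi$. Here $\chi$ is the Lipschitz constant of the nominal optimizer with respect to the disturbance, taken over all such prices. Inside the margin, convergence is global and linear. It holds at the nominal gradient step size for algebraic plants and at small step sizes for stable linear plants. Over all coordinate-wise separable objectives, the worst margin is the least singular value among the nonsingular square submatrices of the model. Hence, it does not vanish with ill-conditioning. For scalar agents that keep only the diagonal, we give the exact coupling threshold in closed form. An example lies inside the margin although its closed loop is not a contraction in any fixed norm.

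## I. Introduction

Operators of power grids and other large networks need to hold a plant at an efficient operating point despite unknown disturbances. Feedback optimization does so by running a gradient method on live measurements [2]. The only model it needs is the steady-state sensitivity $H$, and experiments show that a crude substitute $\hat H$ can be enough [3].

Wang et al. [1] obtain a communication-free controller by taking $\hat H=H_{\rm diag}$. They prove stability under the weak-coupling condition

$$
\|H-H_{\rm diag}\|\le\frac{m_u+\sigma_{\min}^2(H)\,m_y}{\sigma_{\max}(H)\,L_y},\tag{1}
$$

where $m_u,m_y$ are strong convexity constants of the input and output costs and $L_y$ is the smoothness constant of the latter. The right-hand side tends to zero as the output cost steepens, which happens when soft constraints are tightened. This raises a question. *How much coupling can really be neglected, and must the amount shrink as the objective becomes ill-conditioned?*

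Most available tests show that the closed loop is a contraction. This is true of (1), of the matrix inequalities of Colombino et al. [4] for general $\hat H$, and of the block-metric test for games in [5]. The thresholds for repeated gradient descent in performative prediction [6] are also of this type. Decentralized integral control of linear systems is treated through $D$-stability in [7]. For a diagonal model and a quadratic input cost, the continuous-time loop is a firing-rate network, for which diagonal stability was recently shown to imply global stability [8]. That result overlaps with the sufficiency half of our Theorem 4.3, but it concerns componentwise nonlinearities.

We compare successive increments of one trajectory instead of two trajectories. We show that the $\ell_2$ gain from disturbance increments to input increments never exceeds the static sensitivity $\chi$ of the optimizer. This gives the exact margin for each objective, separable or not, and each model. We then evaluate the margin for several classes of objectives. As a consequence, we show that with three or more scalar agents, only the diagonal and the full communication patterns are stable for all separable objectives and all plants near the identity.

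## II. Preliminaries and Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_\infty$ for the $\mathcal H_\infty$ norm. The submatrix of $M$ with rows $\mathcal I$ and columns $\mathcal J$ is $M_{\mathcal I\mathcal J}$, and $e_i$ is the $i$-th unit vector. A function is $L$-smooth if its gradient is $L$-Lipschitz. Linear convergence means convergence at a geometric rate.

### B. Problem Formulation

The plant is the linear time-invariant (LTI) system

$$
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k+d,\tag{2}
$$

where $u_k,y_k\in\mathbb R^n$, the matrix $A$ is Schur stable, and $d$ is constant. Let $G(z)=C(zI-A)^{-1}B+D$ and $H=G(1)$. The corresponding *algebraic plant* is $y_k=Hu_k+d$. The objective is $\Phi(u,y)=\Phi^{(1)}(u)+\Phi^{(2)}(y)$.

**Assumption 2.1.** The function $\Phi^{(1)}$ is $m_u$-strongly convex and $L_u$-smooth, with $m_u>0$. The function $\Phi^{(2)}$ is convex and $L_y$-smooth, with $L_y>0$.

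This assumption is in force throughout. We call $\Phi$ *separable* if both costs are sums of functions of single coordinates, as in [1]. Given a model $\hat H\neq0$, the controller is

$$
u_{k+1}=u_k-\eta\big(\nabla\Phi^{(1)}(u_k)+\hat H^\top\nabla\Phi^{(2)}(y_k)\big).\tag{3}
$$

Adding a *price* $a\in\mathbb R^n$ means replacing $\Phi^{(1)}(u)$ by $\Phi^{(1)}(u)-a^\top u$.

The *stability margin* $\rho^*(\Phi,\hat H)$ is the supremum of the radii $\rho$ with the following property. For every algebraic plant with $\|H-\hat H\|\le\rho$, every disturbance, and every price, some step size $\eta>0$ gives a stationary point that attracts all trajectories.

## III. The Gain of the Controller

### A. A Dissipation Inequality

Let $w_k=y_k-\hat Hu_k$ be the part of the output that the model does not explain, and set

$$
\Psi(u,w)=\Phi^{(1)}(u)+\Phi^{(2)}(\hat Hu+w).
$$

Then (3) reads $u_{k+1}=u_k-\eta p_k$ with $p_k=\nabla_u\Psi(u_k,w_k)$. Fix $m,L>0$ such that every $\Psi(\cdot,w)$ is $m$-strongly convex and $L$-smooth. One valid choice is $m=m_u$ and $L=L_u+L_y\|\hat H\|^2$. Define the nominal optimizer and its sensitivity by

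$$
b(p,w)=\arg\min_u\{\Psi(u,w)-p^\top u\},\qquad
\chi=\sup_{p,\;w\ne w'}\frac{\|b(p,w)-b(p,w')\|}{\|w-w'\|}.
$$

Strong convexity gives $\chi\le L_y\|\hat H\|/m$, although $\chi$ can be far smaller. Prices do not change $m$, $L$, or $\chi$. Write $v_k=u_{k+1}-u_k$ and $\delta_k=w_{k+1}-w_k$.

**Lemma 3.1.** *Let $0<\eta\le1/L$, and let $(w_k)$ be any sequence. The quantity*

$$
W_k=\Psi(u_k,w_k)-\min_u\Psi(u,w_k)-\tfrac\eta2\|p_k\|^2
$$

*satisfies $0\le 2\eta W_k\le(\frac1{\eta m}-1)\|v_k\|^2$ and*

$$
\eta(W_{k+1}-W_k)\le-\|v_{k+1}\|^2+\chi\|v_{k+1}\|\|\delta_k\|.\tag{4}
$$

*Consequently, for every horizon $\tau$,*

$$
\sum_{k=0}^{\tau}\|v_k\|^2\le\frac{\|v_0\|^2}{\eta m}+\chi^2\sum_{k=0}^{\tau-1}\|\delta_k\|^2.\tag{5}
$$

*Proof:* See Appendix A.

The condition number does not multiply $\chi$ in (5). The next lemma reduces the computation of $\chi$ to quadratic objectives. For $R\succ0$ and $Q\succeq0$, let

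$$
K(R,Q)=(R+\hat H^\top Q\hat H)^{-1}\hat H^\top Q.
$$

**Lemma 3.2.** *Let $\mathcal R$ be a set of positive definite matrices and $\mathcal Q$ a set of positive semidefinite matrices. Suppose that for all $u,u'$ there is $R\in\mathcal R$ with $\nabla\Phi^{(1)}(u)-\nabla\Phi^{(1)}(u')=R(u-u')$, and likewise for $\Phi^{(2)}$ and $\mathcal Q$. Then $\chi\le\sup_{\mathcal R\times\mathcal Q}\|K(R,Q)\|$. A quadratic objective with Hessians $R,Q$ has $\chi=\|K(R,Q)\|$.*

*Proof:* Put $e=b(p,w)-b(p,w')$. Subtracting the two optimality conditions gives $Re+\hat H^\top Q(\hat He+w-w')=0$ for some $R\in\mathcal R$ and $Q\in\mathcal Q$. Hence, $e=-K(R,Q)(w-w')$. ∎

We call such $R$ and $Q$ *secant matrices*. They can be taken diagonal when $\Phi$ is separable.

### B. A Game-Theoretic Interpretation

For $\hat H=H_{\rm diag}$ and separable $\Phi$, the stationary points of (3) are the Nash equilibria of a game [1]. The map $u\mapsto b(0,(H-\hat H)u+d)$ is the best response in that game. The difference $\Psi-\min\Psi$ is its Nikaido–Isoda gap [9], a known Lyapunov function for best-response dynamics [10].

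The correction $-\frac\eta2\|p_k\|^2$ comes from the forward–backward envelope [11]. The idea of a dissipation inequality in the increments is that of $\delta$-passivity [12]. Lemma 3.1 combines these ingredients to give the gradient iteration the same gain as the exact optimizer.

## IV. Stability Analysis

### A. Interconnection with an Algebraic Plant

The convergence part of our main result also covers nonlinear plants.

**Theorem 4.1.** *The stability margin is $\rho^*(\Phi,\hat H)=1/\chi$. More precisely:*

1. *Let $y_k=\pi(u_k)$, where $u\mapsto\pi(u)-\hat Hu$ is $\rho$-Lipschitz and $\chi\rho<1$. Then (3) has a unique stationary point $u_\infty$. For every $\eta\in(0,1/L]$, there is a constant $c$ such that all trajectories satisfy*
$$
\|u_k-u_\infty\|\le c\,\big(1+2\eta m(1-\chi\rho)\big)^{-k/2}\,\|u_0-u_\infty\|.
$$
2. *If $\chi\rho>1$, there are a matrix $H$ with $\|H-\hat H\|<\rho$, a disturbance, and a price for which the loop has two stationary points.*

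*Proof:* See Appendix B.

Thus, uniqueness of the stationary point throughout a ball of plants, for all disturbances and prices, already forces global convergence inside that ball. No other algorithm with the same stationary points can have a larger margin.

**Remark 4.1.** The admissible step size does not shrink near the margin, and it cannot be enlarged in general. For a scalar quadratic problem with $\partial_u^2\Psi=L$, $\hat H>0$, and $H=\hat H+\rho$, the closed-loop multiplier is $1-\eta L(1+\chi\rho)$. Stability for all $\rho<1/\chi$ therefore requires $\eta\le1/L$.

### B. Interconnection with an LTI Plant

Let $H_x=(I-A)^{-1}B$ and $\gamma=\|C(zI-A)^{-1}H_x\|_\infty$.

**Theorem 4.2.** *Let $0<\eta\le1/L$, and suppose that*

$$
\text{(a)}\quad\|G-\hat H\|_\infty<\rho^*\qquad\text{or}\qquad\text{(b)}\quad\|H-\hat H\|+2\eta L\gamma<\rho^*.
$$

*Then the loop (2)–(3) has a unique equilibrium, which is globally exponentially stable.*

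*Proof:* See Appendix C.

Condition (b) is a timescale separation bound in the spirit of [13]. It shows that stable plant dynamics may reduce the step size but leave the margin unchanged. Condition (a) needs no timescale separation. It applies, for instance, when the modeled response is instantaneous and the neglected coupling is delayed.

### C. The Decentralized Controller

Consider $n\ge2$ scalar agents and $\hat H=H_{\rm diag}$, with $h_i=H_{ii}\ne0$. The model error now has zero diagonal, and the sharp threshold must take this into account. Define

$$
\rho_i=|h_i|+\frac{m_u}{L_y|h_i|},
$$

and number the agents so that $\rho_1\le\rho_2\le\dots\le\rho_n$.

**Theorem 4.3.** *Suppose that*

$$
\|H-H_{\rm diag}\|<\sqrt{\rho_1\rho_2}.\tag{6}
$$

*Then, for every separable objective with the constants of Assumption 2.1, the loop converges globally and linearly to a unique equilibrium. This holds for every $0<\eta\le1/(L_u+L_y\max_ih_i^2)$ with the algebraic plant, and for all small $\eta>0$ with the LTI plant.*

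*Conversely, there are an algebraic plant with the same diagonal and equality in (6), and a quadratic objective in the class, for which every trajectory is unbounded at every step size.*

*Proof:* See Appendix D.

**Remark 4.2.** The threshold does not involve $m_y$ or $L_u$, and it always exceeds $\min_i|h_i|$. For $H_{\rm diag}=I$, $m_u=m_y=1$, and $L_y=\kappa>1$, condition (1) forces $\|H-I\|\le2/(\kappa-1)$. The exact threshold is $1+1/\kappa$. Since (1) also uses the singular values of the whole matrix $H$, it can hold for particular plants outside the ball (6).

The answer changes when each agent has several channels and its costs mix them.

**Theorem 4.4.** *Suppose that there are at least two agents, each with $\ell\ge2$ inputs and outputs, and let $\hat H=hI$ with $h\ne0$. Consider all sums of local input and output costs that are smooth and strongly convex, with condition numbers at most $\kappa_u$ and $\kappa_y$, respectively. Let $\theta(\kappa)=\arcsin\frac{\kappa-1}{\kappa+1}$. Over this class,*

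$$
\inf_\Phi\rho^*(\Phi,\hat H)=|h|\,\sin\!\big(\max\{\tfrac\pi2,\ \theta(\kappa_u)+\theta(\kappa_y)\}\big).
$$

*The value is the same if $H-\hat H$ must have zero diagonal blocks.*

*Proof:* See Appendix E.

For $\kappa_u=\kappa_y=\kappa$, the value is $|h|$ up to $\kappa=3+2\sqrt2$. Beyond that point it is $4|h|\sqrt\kappa\,(\kappa-1)/(\kappa+1)^2$. So conditioning does limit the tolerable coupling for multivariate agents.

### D. Arbitrary Models and Partial Communication

For separable objectives, every model has a positive margin that is independent of the costs. Define

$$
\mu(\hat H)=\min\{\sigma_{\min}(\hat H_{\mathcal I\mathcal J}):\ \hat H_{\mathcal I\mathcal J}\text{ is nonempty, square, and nonsingular}\}.
$$

**Theorem 4.5.** *Over all separable objectives, with arbitrary constants $m_u,L_u,L_y$,*

$$
\inf_\Phi\rho^*(\Phi,\hat H)=\mu(\hat H).
$$

*Moreover, let $\Phi$ be separable, let the plant be algebraic with $\|H-\hat H\|<\mu(\hat H)$, and project each update (3) onto a nonempty closed box $\mathcal U\ni u_0$. Then, for all small $\eta>0$, the input converges linearly to a unique stationary point.*

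*Proof:* See Appendix F.

The finiteness of the underlying supremum of $\|K(R,Q)\|$ is a classical fact about weighted least squares [14], [15]. Theorem 4.5 identifies it as a global stability margin for nonlinear loops.

A nonsingular diagonal model has $\mu=\min_i|h_i|$. The all-ones model used experimentally in [3] has $\mu=1$. In general, $\mu(\hat H)$ is at most the smallest modulus of a nonzero entry, so retaining a weak link lowers the margin. The next result shows that this loss is real even when all retained entries are exact.

A *pattern* $\mathcal P$ is a set of index pairs that contains the diagonal. Its controller uses $\hat H_{ij}=H_{ij}$ on $\mathcal P$ and zero elsewhere. Call $\mathcal P$ *safe* if, for every algebraic plant in some neighborhood of $H=I$ and every separable objective, some step size gives global convergence to a single point.

**Corollary 4.1.** *For $n\ge3$ scalar agents, the only safe patterns are the diagonal one and the full one. Every other pattern is unstable at all step sizes for some symmetric $H$ arbitrarily close to $I$ and some separable quadratic objective.*

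*Proof:* See Appendix G.

## V. Examples

**A resistive grid.** Let the lines form a simple graph on eight nodes, with line resistance $10$ and shunt conductance $g\ge1$. These are the parameters simulated in [1]. In the passive sign convention, $H=(gI+\mathcal L/10)^{-1}$, where the graph Laplacian satisfies $\|\mathcal L\|\le8$. The eigenvalues and the diagonal entries of $H$ lie in $[1/(g+0.8),1/g]$. Therefore,

$$
\|H-H_{\rm diag}\|\le\frac{0.8}{g(g+0.8)}<\min_ih_i.
$$

By Theorem 4.3, the decentralized controller converges for every separable objective, including arbitrarily steep smooth penalties on the voltages.

**A convergent loop that is not a contraction.** Take $\hat H=I$, $d=0$, and

$$
H=\begin{bmatrix}I&-\tfrac23U\\-\tfrac23U&I\end{bmatrix},\qquad U=\begin{bmatrix}1&1\\1&-1\end{bmatrix}.
$$

Since $\|H-I\|=2\sqrt2/3<1$, Theorem 4.3 applies to every separable objective. We construct one for which the update map is not nonexpansive in any norm, at any step size.

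The matrices $Z_i=I-e_ie_i^\top$ and $Y_i=I-e_ie_i^\top H$ are limits of $e^{-(R+QH)}$ with positive diagonal $R,Q$. Indeed, they are the limits of $e^{-te_ie_i^\top}$ and $e^{-te_ie_i^\top H}$ as $t\to\infty$. The product $Y_2Z_4Y_1Y_4Z_2Y_3$ ignores the last two coordinates of its argument and acts on the first two as

$$
\tfrac49\begin{bmatrix}2&1\\1&1\end{bmatrix}.
$$

This matrix has the eigenvalue $2(3+\sqrt5)/9>1$. By continuity, there are matrices $J_s=R_s+Q_sH$, $s=1,\dots,6$, with positive diagonal $R_s,Q_s$, such that $e^{-J_6}\cdots e^{-J_1}$ has spectral radius above one.

All entries of $H\mathbf 1$ are nonzero. Interpolating second derivatives therefore gives a separable objective with Hessians $R_s,Q_s$ at $(u,y)=(s\mathbf1,sH\mathbf1)$. If its update map were nonexpansive in some norm, the induced norm would satisfy $\|I-\eta J_s\|\le1$. Then $\|e^{-J_s}\|=e^{-1/\eta}\|e^{(I-\eta J_s)/\eta}\|\le1$ for every $s$, which is a contradiction. Hence, no test that certifies contraction in a fixed norm, such as those of [1] and [4], can recover Theorem 4.3.

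## VI. Conclusion

We showed that the gradient controller tolerates model errors up to the inverse sensitivity of its nominal optimizer, and no further. For separable objectives this margin stays positive under arbitrary ill-conditioning, and for the decentralized controller it has a closed form. The results are exact for balls of plants. They do not characterize individual plants outside those balls, and they concern stability, not the quality of the equilibrium. Hard input constraints were treated only for boxes, algebraic plants, and small step sizes.

## References

[1] W. Wang, Z. He, G. Belgioioso, S. Bolognani, and F. Dörfler, "Decentralized feedback optimization via sensitivity decoupling: Stability and sub-optimality," arXiv:2311.09408.

[2] A. Hauswirth, Z. He, S. Bolognani, G. Hug, and F. Dörfler, "Optimization algorithms as robust feedback controllers," *Annu. Rev. Control*, 2024.

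[3] L. Ortmann, A. Hauswirth, I. Caduff, F. Dörfler, and S. Bolognani, "Experimental validation of feedback optimization in power distribution grids," arXiv:1910.03384.

[4] M. Colombino, J. W. Simpson-Porco, and A. Bernstein, "Towards robustness guarantees for feedback-based optimization," arXiv:1905.07363.

[5] V. Sharma, "Small-gain Nash: Certified contraction to Nash equilibria in differentiable games," arXiv:2512.06791.

[6] J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt, "Performative prediction," *ICML*, 2020.

[7] J.-P. Casasanta and J. W. Simpson-Porco, "A Lyapunov characterization of robust D-stability with application to decentralized integral control of LTI systems," arXiv:2603.13608.

[8] "Global stability certificates for asymmetric firing-rate networks," arXiv:2612.15707.

[9] H. Nikaido and K. Isoda, "Note on non-cooperative convex games," *Pacific J. Math.*, 1955.

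[10] J. Hofbauer and S. Sorin, "Best response dynamics for continuous zero-sum games," *Discrete Contin. Dyn. Syst. B*, 2006.

[11] P. Patrinos and A. Bemporad, "Proximal Newton methods for convex composite optimization," *IEEE CDC*, 2013.

[12] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, 2013.

[13] S. Menta, A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, "Stability of dynamic feedback optimization with applications to power systems," arXiv:1810.06079.

[14] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, 1989.

[15] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra Appl.*, 1990.

[16] K. Gustafson, "The angle of an operator and positive operator products," *Bull. Amer. Math. Soc.*, 1968.

[17] S. Müller, E. Feliu, G. Regensburger, C. Conradi, A. Shiu, and A. Dickenstein, "Sign conditions for injectivity of generalized polynomial maps with applications to chemical reaction networks and real algebraic geometry," *Found. Comput. Math.*, 2016.

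## Appendix

### A. Proof of Lemma 3.1

Smoothness and strong convexity give

$$
\tfrac1{2L}\|p_k\|^2\le\Psi(u_k,w_k)-\min_u\Psi(u,w_k)\le\tfrac1{2m}\|p_k\|^2.
$$

The bounds on $W_k$ follow because $v_k=-\eta p_k$ and $\eta\le1/L$.

Let $\Psi^*(p,w)=\max_u\{p^\top u-\Psi(u,w)\}$. As a function of $p$, it is $(1/L)$-strongly convex and has gradient $b(p,w)$. Define

$$
\Omega(p,w)=\Psi^*(p,w)-\Psi^*(0,w)=\int_0^1p^\top b(tp,w)\,dt.
$$

The integral representation yields

$$
|\Omega(p,w')-\Omega(p,w)|\le\chi\|p\|\|w'-w\|.\tag{7}
$$

Since $u_k=b(p_k,w_k)$ and $\min_u\Psi(u,w)=-\Psi^*(0,w)$, we have

$$
W_k=p_k^\top u_k-\Omega(p_k,w_k)-\tfrac\eta2\|p_k\|^2.
$$

Apply (7) at $p=p_{k+1}$, and then use the $\eta$-strong convexity of $\Omega(\cdot,w_k)$:

$$
\Omega(p_{k+1},w_{k+1})\ge\Omega(p_k,w_k)+u_k^\top(p_{k+1}-p_k)+\tfrac\eta2\|p_{k+1}-p_k\|^2-\chi\|p_{k+1}\|\|\delta_k\|.
$$

Substituting this bound and $u_{k+1}-u_k=-\eta p_k$, we obtain

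$$
\begin{aligned}
W_{k+1}-W_k&\le-\eta p_{k+1}^\top p_k-\tfrac\eta2\|p_{k+1}-p_k\|^2-\tfrac\eta2\|p_{k+1}\|^2+\tfrac\eta2\|p_k\|^2+\chi\|p_{k+1}\|\|\delta_k\|\\
&=-\eta\|p_{k+1}\|^2+\chi\|p_{k+1}\|\|\delta_k\|.
\end{aligned}
$$

Multiplication by $\eta$ gives (4). The right-hand side of (4) is at most $\frac12(\chi^2\|\delta_k\|^2-\|v_{k+1}\|^2)$. Summing over $k<\tau$ and using the bounds on $W_0$ and $W_\tau$ proves (5). ∎

### B. Proof of Theorem 4.1

*Part 1.* Put $\beta=\chi\rho<1$. The stationary points are the fixed points of the $\beta$-contraction $u\mapsto b(0,\pi(u)-\hat Hu)$, so there is exactly one.

Let $U_k=\eta W_k+\frac\beta2\|v_k\|^2$. Since $\|\delta_k\|\le\rho\|v_k\|$, inequality (4) and the bound $2\|v_{k+1}\|\|v_k\|\le\|v_{k+1}\|^2+\|v_k\|^2$ give

$$
U_{k+1}-U_k\le-(1-\beta)\|v_{k+1}\|^2.
$$

Lemma 3.1 also gives $0\le U_k\le\|v_k\|^2/(2\eta m)$. Therefore,

$$
\big(1+2\eta m(1-\beta)\big)U_{k+1}\le U_k,\qquad\|v_{k+1}\|^2\le\frac{U_k}{1-\beta}.
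$$

The increments thus decay at the stated rate, and $u_k$ converges to the stationary point. The estimate follows by summing the tail of $(v_k)$. Here $\|v_0\|$ is at most a constant times $\|u_0-u_\infty\|$, because the update map is Lipschitz.

*Part 2.* By the definition of $\chi$, there are points $u=b(a,w)$ and $u'=b(a,w')$ with $\|w-w'\|<\rho\|u-u'\|$. Set

$$
E=\frac{(w-w')(u-u')^\top}{\|u-u'\|^2},\qquad H=\hat H+E,\qquad d=w-Eu.
$$

Then $\|E\|<\rho$, $Eu+d=w$, and $Eu'+d=w'$. With the price $a$, both $u$ and $u'$ are stationary. ∎

### C. Proof of Theorem 4.2

Let $\xi_k=x_{k+1}-x_k$ and $\zeta_k=(\xi_k,v_k)$. Then

$$
\xi_{k+1}=A\xi_k+Bv_k,\qquad\delta_k=C\xi_k+(D-\hat H)v_k.
$$

Write $\|\cdot\|_\tau$ for the $\ell_2$ norm on $\{0,\dots,\tau\}$. Below, $O(\|\zeta_0\|)$ hides constants that are independent of $\tau$ and of the trajectory. By (5),

$$
\|v\|_\tau\le\chi\|\delta\|_\tau+O(\|\zeta_0\|).\tag{8}
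$$

In case (a), $\|\delta\|_\tau\le\|G-\hat H\|_\infty\|v\|_\tau+O(\|\zeta_0\|)$.

In case (b), set $\varepsilon_k=\xi_k-H_xv_k$, so that

$$
\varepsilon_{k+1}=A\varepsilon_k-H_x(v_{k+1}-v_k),\qquad\delta_k=(H-\hat H)v_k+C\varepsilon_k.
$$

The point $u'=b(p_k,w_{k+1})$ lies within $\chi\|\delta_k\|$ of $u_k$ and satisfies $\nabla_u\Psi(u',w_{k+1})=p_k$. Hence,

$$
\|v_{k+1}-v_k\|=\eta\|p_{k+1}-p_k\|\le\eta L\|u_{k+1}-u'\|\le\eta L(\|v_k\|+\chi\|\delta_k\|).
$$

Together with (8), this gives

$$
\|\delta\|_\tau\le\chi\big(\|H-\hat H\|+2\eta L\gamma\big)\|\delta\|_\tau+O(\|\zeta_0\|).
$$

In both cases the loop gain is below one, so $\|\delta\|_\tau$ and $\|v\|_\tau$ are $O(\|\zeta_0\|)$. The same holds for $\|\xi\|_\tau$, since $A$ is Schur stable.

By time invariance, the tails $T_k=\sum_{j\ge k}\|\zeta_j\|^2$ satisfy $T_k\le c\|\zeta_k\|^2=c(T_k-T_{k+1})$ for a constant $c>1$. Thus, $T_k\le(1-1/c)^kT_0$, and the state converges linearly to an equilibrium. Both cases imply $\|H-\hat H\|<\rho^*$, so the equilibrium is unique by Theorem 4.1. Finally, $\|\zeta_0\|$ is at most a constant times the initial distance to it, since the closed-loop map is Lipschitz. ∎

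### D. Proof of Theorem 4.3

Let $t=\sqrt{\rho_1/\rho_2}\le1$, $S=\operatorname{diag}(t,1,\dots,1)$, $P=\operatorname{diag}(\rho_i)$, and $E=H-H_{\rm diag}$. Use the coordinates $\tilde u=Su$ and $\tilde y=SP^{-1}y$, and multiply both costs of agent $i$ by $S_{ii}^2$. The new gradients are $S\nabla\Phi^{(1)}$ and $SP\nabla\Phi^{(2)}$. Therefore, the same iteration has the form (3) with model $P^{-1}H_{\rm diag}$ and model error $SP^{-1}ES^{-1}$.

The new secant slopes are $r_i\in[m_u,L_u]$ and $\rho_i^2q_i$ with $q_i\in[0,L_y]$. So we may take $L=L_u+L_y\max_ih_i^2$, and Lemma 3.2 gives

$$
\chi\le\max_i\ \sup_{r_i,q_i}\frac{\rho_i|h_i|q_i}{r_i+h_i^2q_i}=1.
$$

Partition $E=\begin{bmatrix}0&f^\top\\g&E'\end{bmatrix}$. Up to a left factor that is diagonal with entries in $(0,1]$, the new model error equals

$$
\frac1{\sqrt{\rho_1\rho_2}}\begin{bmatrix}0&f^\top\\g&tE'\end{bmatrix}
=\frac1{\sqrt{\rho_1\rho_2}}\Big(\frac{1+t}2E-\frac{1-t}2\Sigma E\Sigma\Big),
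$$

where $\Sigma=\operatorname{diag}(-1,1,\dots,1)$. Its norm is at most $\|E\|/\sqrt{\rho_1\rho_2}<1$. Theorems 4.1 and 4.2(b) now give convergence.

For the converse, let the only nonzero entries of $E$ be

$$
E_{12}=\operatorname{sign}(h_1)\sqrt{\rho_1\rho_2},\qquad E_{21}=\operatorname{sign}(h_2)\sqrt{\rho_1\rho_2}.
$$

The matrix

$$
J=m_uI+L_yH_{\rm diag}H=L_y|H_{\rm diag}|\big(P+\operatorname{sign}(H_{\rm diag})E\big)
$$

is singular. Choose $a\ne0$ with $a^\top J=0$, and take $d=0$ and $\Phi=\frac{m_u}2\|u\|^2-a^\top u+\frac{L_y}2\|y\|^2$. Then $a^\top u_{k+1}=a^\top u_k+\eta\|a\|^2$ for all $k$. ∎

### E. Proof of Theorem 4.4

Let $F$ be $m'$-strongly convex and $L'$-smooth. Then $\nabla F-\frac{L'+m'}2\,\mathrm{id}$ is $\frac{L'-m'}2$-Lipschitz. Any nonzero vector can be mapped to any other vector by a multiple of a reflection. Hence, $F$ has symmetric secant matrices with spectrum in $[m',L']$.

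We may thus take $R,Q$ block diagonal, with blocks of condition number at most $\kappa_u,\kappa_y$. The blocks of $K(R,Q)$ satisfy

$$
K_i^{-1}=h\,(I+h^{-2}Q_i^{-1}R_i).
$$

By the Kantorovich inequality, a positive definite matrix of condition number $\kappa$ turns a vector by at most $\theta(\kappa)$, and this angle is attained [16]. For a unit vector $x$, the vector $x'=h^{-2}Q_i^{-1}R_ix$ therefore makes an angle of at most $\bar\theta=\theta(\kappa_u)+\theta(\kappa_y)<\pi$ with $x$. It follows that $\|x+x'\|\ge\sin(\max\{\pi/2,\bar\theta\})$. Lemma 3.2 and Theorem 4.1 give the lower bound.

In a fixed plane, both turns can be extremal and have the same orientation. Scaling $R_i$ makes $\|x'\|$ arbitrary. Taking $\|x'\|=|\cos\bar\theta|$ if $\bar\theta>\pi/2$, and $\|x'\|\to0$ otherwise, shows that the bound is sharp.

For the last claim, give every agent the same such quadratic costs, with block $K_0$. Choose unit vectors $x,w$ with $K_0w=\|K_0\|x$. Let the only nonzero blocks of $E=H-\hat H$ be $E_{12}=E_{21}=-wx^\top/\|K_0\|$, so that $\|E\|=1/\|K_0\|$. For $d=0$, the stationarity condition is $(I+K(R,Q)E)u=0$. Every multiple of $(x,x,0,\dots,0)$ satisfies it. ∎

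### F. Proof of Theorem 4.5

We first derive the weighted least-squares identity of [15] in our setting. For diagonal $R\succ0$ and $Q\succeq0$, let $M=\begin{bmatrix}I\\\hat H\end{bmatrix}$ and $\Lambda=\operatorname{diag}(R,Q)$. Then

$$
K(R,Q)w=(M^\top\Lambda M)^{-1}M^\top\Lambda\begin{bmatrix}0\\w\end{bmatrix}.
$$

Apply Cramer's rule and expand both determinants by the Cauchy–Binet formula. A choice of $n$ rows of $M$ consists of the rows $j\notin\mathcal J$ of $I$ and the rows $\mathcal I$ of $\hat H$, with $|\mathcal I|=|\mathcal J|$. We obtain the convex combination

$$
K(R,Q)=\sum_{\mathcal I,\mathcal J}\lambda_{\mathcal I\mathcal J}K^{\mathcal I\mathcal J},\qquad
\lambda_{\mathcal I\mathcal J}\propto\det(\hat H_{\mathcal I\mathcal J})^2\prod_{i\in\mathcal I}Q_{ii}\prod_{j\notin\mathcal J}R_{jj}.
$$

The sum runs over nonsingular submatrices, and $K^{\mathcal I\mathcal J}$ is $\hat H_{\mathcal I\mathcal J}^{-1}$ padded with zeros. The empty pair has determinant one and contributes the zero matrix. Hence, $\|K(R,Q)\|\le1/\mu(\hat H)$.

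For a given pair $(\mathcal I,\mathcal J)$, choose

$$
Q_{ii}=t\ \ (i\in\mathcal I),\qquad R_{jj}=t\ \ (j\notin\mathcal J),\qquad\text{all other weights equal to }1.\tag{9}
$$

Then $\lambda_{\mathcal I\mathcal J}\to1$ as $t\to\infty$. Lemma 3.2 and Theorem 4.1 prove the formula for the margin.

Now consider the box. Let $b_{\mathcal U}$, $\Psi^*_{\mathcal U}$, and $\Omega_{\mathcal U}$ be defined as before, with $u$ restricted to $\mathcal U$. The penalty $t\operatorname{dist}^2(u,\mathcal U)$ is smooth, convex, and separable, and the penalized minimizers converge to $b_{\mathcal U}$ as $t\to\infty$. So $b_{\mathcal U}$ is $(1/\mu)$-Lipschitz in $w$, and (7) holds for $\Omega_{\mathcal U}$ with $1/\mu$ in place of $\chi$. With $\rho=\|H-\hat H\|$ and $\beta=\rho/\mu<1$, the contraction argument of Appendix B gives a unique stationary point.

Let $V(u,w)=\Psi(u,w)-\min_{\mathcal U}\Psi(\cdot,w)$. For $u\in\mathcal U$, we have $V(u,w)\ge p^\top u-\Omega_{\mathcal U}(p,w)$, with equality when $u=b_{\mathcal U}(p,w)$. The optimality condition of the projection shows that $u_{k+1}=b_{\mathcal U}(\bar p_k,w_{k+1})$, where

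$$
\bar p_k=-v_k/\eta-\nabla_u\Psi(u_k,w_k)+\nabla_u\Psi(u_{k+1},w_{k+1}).
$$

Moreover, $\|\bar p_k\|\le(1/\eta+L')\|v_k\|$ with $L'=L+\rho L_y\|\hat H\|$. Write $V_k=V(u_k,w_k)$. Using (7) and then the descent inequality for projected gradient steps, we get

$$
V_{k+1}\le V(u_{k+1},w_k)+\beta\|\bar p_k\|\|v_k\|\le V_k-\Big(\frac{1-\beta}\eta-\frac L2-\beta L'\Big)\|v_k\|^2.
$$

The bracket is positive for small $\eta$. Strong convexity gives $0\le V_{k+1}\le\|\bar p_k\|^2/(2m)$. Hence, $V_k$ and $v_k$ decay geometrically. ∎

### G. Proof of Corollary 4.1

The full pattern has no model error, so it is safe. If $\|H-I\|<1/3$, then $\|H-H_{\rm diag}\|<2/3<\min_i|h_i|$. So the diagonal pattern is safe by Theorem 4.3.

Let $\mathcal P$ be any other pattern. We claim that there are distinct $i,j,l$ such that $(i,j)\in\mathcal P$ while $(i,l)\notin\mathcal P$ or $(l,j)\notin\mathcal P$. Otherwise, $\mathcal P$ would contain the whole row and column of each of its off-diagonal elements. Starting from one such element, it would contain a row $i$ and then all columns other than $i$. Since $n\ge3$, it would then contain every row, and hence be full.

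For small $\epsilon>0$, let $H$ be symmetric with unit diagonal, with $H_{il}=H_{lj}=\epsilon$ and $H_{ij}=\epsilon^2/2$, and with no other couplings. For the ordered rows $\mathcal I=(i,l)$ and columns $\mathcal J=(j,l)$,

$$
\det\hat H_{\mathcal I\mathcal J}=\epsilon^2/2,\qquad\det H_{\mathcal I\mathcal J}=-\epsilon^2/2.
$$

As in the sign conditions for injectivity in [17], the Cauchy–Binet formula gives

$$
\det(R+\hat H^\top QH)=\sum_{|\mathcal I'|=|\mathcal J'|}\det\hat H_{\mathcal I'\mathcal J'}\,\det H_{\mathcal I'\mathcal J'}\prod_{r\in\mathcal I'}Q_{rr}\prod_{s\notin\mathcal J'}R_{ss}.
$$

With the weights (9), the leading term is $-\epsilon^4t^n/4$. For large $t$, the matrix $R+\hat H^\top QH$ thus has a negative real eigenvalue. For the quadratic objective with Hessians $R,Q$, the closed-loop matrix $I-\eta(R+\hat H^\top QH)$ then has an eigenvalue above one for every $\eta>0$. ∎
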